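# A single recursion for pricing in Variable Cost and Size Bin Packing with Item Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** In bin packing with item fragmentation, an item may be shared among several bins, subject to a budget on the number of splits. For bins of different costs and capacities, Casazza gave a branch-and-price algorithm that rests on the following theorem: with integer weights and capacities, the pricing problem can be solved in pseudo-polynomial time. The original proof separates items from bins, complements the bin variables, and combines two dynamic programs, one of them with three indices. We prove the theorem with one recursion, whose state at each step is a single integer, and with no auxiliary lemma. A variant with one more counter handles bounds on the number of bins of each type, within the original time bound.

**Keywords** Bin Packing · Item Fragmentation · Column Generation · Dynamic Programming

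## 1 Introduction

The *Bin Packing Problem* asks for a cheapest way to place weighted items in bins of limited capacity. When the items are messages and the bins are communication channels, it is natural to let an item be divided. This leads to the *Bin Packing Problem with Item Fragmentation (BPPIF)*.

Mandal, Chakrabarti and Ghose [11] introduced the BPPIF and showed it to be NP-hard. Approximation algorithms were studied in [13,15], and exact methods for identical bins by Casazza and Ceselli [4,6]. Following preliminary work in [5], Casazza [3] treated the *Variable Cost and Size BPPIF (VCSBF)*, in which bins come in several types. That algorithm groups bins into *chains* and generates chains by solving a pricing problem, the *Variable Cost and Size 0-1 Knapsack Problem (VCSKP)*.

We take as the main theorem of [3] its Theorem 5, on which the algorithm is built: *the VCSKP can be solved in pseudo-polynomial time*. The proof there fixes an amount of capacity and obtains two subproblems. The first is a knapsack problem on the items. The second is a covering problem on the bins, which is complemented and solved with a table indexed by bins, cardinality and capacity. The two answers are then combined over all amounts of capacity.

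The theorem can also be deduced from general algorithms for integer programs with a fixed number of constraints, due to Papadimitriou [14] and to Eisenbrand and Weismantel [7]. These keep one state coordinate for each constraint, which here means two. Our proof keeps one. We treat a bin as an item of negative weight and choose at most one bin per step, so the number of steps enforces the limit on the number of bins.

Our contributions, for positive integer weights and capacities, are as follows:

- we prove the theorem for the VCSKP as stated in [3] by a single recursion, using no external result (Theorem 1);
- we extend the argument to lower and upper bounds on the number of bins of each type (Theorem 2). This covers the availability bounds that are absent from the pricing model of [3] but implicit in its proof.

The ingredients are classical, and what we offer is their use to shorten this proof. The recursion is of Bellman's type [1], in the form used for multiple-choice knapsack problems [10]. Selecting a multiset of prescribed size one element per step appears, for instance, in Keller, Hassidim and Hazon [9, Lemma 7]. The counter in Theorem 2 is the usual device for cardinality constraints [2], and that variant is close to the layered graph of [14].

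Section 2 defines the packing problem and, for completeness, proves the other theorems of [3]. Section 3 recalls the pricing problem. Section 4 contains the main proof, which does not use the propositions of Section 2. Section 5 concludes.

## 2 Modeling

Let $I=\{1,\dots,n\}$ be the items, with positive integer weights $w_i$ of total $W$. Let $B$ be the bins, divided into sets $B_t$ according to their type $t\in T$. Both $I$ and $T$ are nonempty. A bin of type $t$ has a positive integer capacity $q_t$ and a cost $c_t\ge0$.

A *packing* distributes the whole weight of each item among the bins, respecting their capacities. An item that occupies $h$ bins causes $h-1$ *fragmentations*, and a packing may have at most $F$ fragmentations in total. The VCSBF asks for a packing that minimizes the cost of the nonempty bins.

The two propositions below are Theorems 1, 3 and 4 of [3]. Their proofs are condensed forms of standard arguments.

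### 2.1 Computational complexity

**Proposition 1 ([3])** *The VCSBF is NP-hard even for $F=+\infty$.*

*Proof* It is NP-complete to decide whether some subset of given positive integers $a_1,\dots,a_p$ has a given sum $s>0$ [8]. Take one item of weight $s$ and, for each $j$, one bin of capacity and cost $a_j$. A set of bins can hold the item and costs at most $s$ exactly when its numbers $a_j$ sum to $s$. □

### 2.2 Chain formulation

A *chain* is a pair $(I',B')$, with $I'\subseteq I$ and $\emptyset\ne B'\subseteq B$, such that the weight of $I'$ is at most the capacity of $B'$. A *chain solution* is a family of chains that uses each item exactly once and each bin at most once, and satisfies $\sum(|B'|-1)\le F$. Its cost is that of its bins.

A packing is *primitive* [15] if each item is fragmented at most once, each bin holds at most two fragmented items, and the graph joining bins that share an item is a disjoint union of paths.

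**Proposition 2 ([3])** *Every packing gives a chain solution of the same cost. Every chain solution gives a packing of no greater cost, which is primitive if $w_i\le q_t$ for all $i$ and $t$.*

*Proof* Given a packing, form the bipartite graph on the items and the nonempty bins that joins each item to the bins it occupies. This graph has at most $n+F$ edges. Each component $(I',B')$ is a chain and has at least $|I'|+|B'|-1$ edges. Summing over the components gives $\sum(|B'|-1)\le F$.

For the converse we use McNaughton's wrap-around rule [12], known in this setting as Next-Fit with fragmentation [13]. Lay out the items of a chain as consecutive intervals starting at $0$, do the same with its bins, and assign weight according to overlap. Each of the $|B'|-1$ boundaries between bins causes at most one fragmentation, so we obtain a packing. A bin has two ends, hence at most two fragmented items. If $w_i\le q_t$ throughout, no item has two boundaries in its interior. Each item is then cut at most once, and only consecutive bins share an item. □

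## 3 Extended formulation

Describe a chain by the incidence vector $z$ of its items and the numbers $v_t$ of its bins of each type. The master problem of [3] has one variable for each such pattern. Its constraints cover the items, limit the bins of each type, and limit the fragmentations. Let $\lambda_i$, $\mu_t$ and $\eta$ be the respective dual values, and put

$$\gamma_t=c_t-\mu_t-\eta,\qquad m=F+1 .$$

The VCSKP, which is model (33)–(37) of [3], asks for a pattern of least reduced cost:

$$\min\quad \eta+\gamma\cdot v-\lambda\cdot z \tag{1}$$

$$\text{s.t.}\quad w\cdot z\le q\cdot v \tag{2}$$

$$\sum_{t\in T}v_t\le m,\qquad z\in\{0,1\}^I,\qquad v\in\mathbb N_0^T. \tag{3}$$

We take $m$ to be finite, which loses nothing. Indeed, the duals satisfy $\mu_t,\eta\le0$, so $\gamma\ge0$, and any $W$ bins can hold all the items. For $F=+\infty$ we may therefore use $m=W$.

## 4 Algorithm

We allow $\lambda$, $\gamma$ and $\eta$ to be rational numbers of any sign, and we measure time in arithmetic operations and comparisons. Write $x^+=\max\{x,0\}$. By (2) and (3), every feasible solution satisfies $w\cdot z\le Q$, where

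$$Q=\min\Big\{W,\ m\max_{t\in T}q_t\Big\}.$$

### 4.1 Pricing new variables

**Theorem 1** *For positive integer weights and capacities, an optimal solution to the VCSKP (1)–(3) can be found in pseudo-polynomial time $O\big((n+m|T|)\,Q\big)$.*

*Proof* We build a solution in $N=n+m$ steps. At step $k\le n$ we take item $k$ or nothing. At each of the last $m$ steps we take one bin of any type, or nothing. Written as pairs (load, cost), the options at step $k$ are

$$A_k=\begin{cases}\{(0,0),\ (w_k,-\lambda_k)\} & \text{if } k\le n,\\[2pt] \{(0,0)\}\cup\{(-q_t,\gamma_t):t\in T\} & \text{if } k>n.\end{cases}$$

The sequences of choices produce exactly the pairs $(z,v)$ that satisfy (3), and the chosen costs add up to $\gamma\cdot v-\lambda\cdot z$.

Let $r$ be the weight still waiting for a bin. It starts at $0$, and an option of load $a$ changes it to $(r+a)^+$. Thus $r$ rises to $w\cdot z$ during the first $n$ steps and then falls to $(w\cdot z-q\cdot v)^+$. So (2) holds if and only if $r$ ends at $0$, and in that case $r$ never exceeds $Q$.

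For $r\in\{0,\dots,Q\}$, let $V_k(r)$ be the least cost of bringing $r$ to $0$ with steps $k+1,\dots,N$ without exceeding $Q$. Then $V_N(0)=0$ and $V_N(r)=+\infty$ for $r>0$. Distinguishing the option taken at step $k$ gives

$$V_{k-1}(r)=\min\big\{\,g+V_k\big((r+a)^+\big)\ :\ (a,g)\in A_k,\ r+a\le Q\,\big\}. \tag{4}$$

The optimal value is $\eta+V_0(0)$, and following the minimizers from $V_0(0)$ gives an optimal solution. Filling the table takes at most $(Q+1)\big(2n+m(|T|+1)\big)$ evaluations of a term of (4). □

Each finite entry of the table is a sum of at most $N$ costs, so the running time is pseudo-polynomial in bit operations as well.

### 4.2 Bounds on the bin types

The proof in [3] replaces $v_t$ by the nonnegative variable $|B_t|-v_t$, and so adds the bounds $v_t\le|B_t|$ to the model. The branching rules of [3] also bound $v_t$ from above and below. To cover all these cases, we spend one step on each type and count the bins still allowed.

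**Theorem 2** *Add to (1)–(3) integer bounds $0\le\ell_t\le v_t\le b_t$, and let $Q'=\min\{Q,\ q\cdot b\}$. For positive integer weights and capacities, one can find an optimal solution, or detect infeasibility, in time $O\big((n+m^2|T|)(Q'+1)\big)$.*

*Proof* Every feasible solution now has $w\cdot z\le Q'$. Number the types $1,\dots,|T|$. For $0\le r\le Q'$ and $0\le f\le m$, let $U_t(r,f)$ be the least $\gamma$-cost of providing capacity at least $r$ with at most $f$ bins of the types after $t$, respecting the bounds on those types. Then $U_{|T|}(r,f)$ is $0$ for $r=0$ and $+\infty$ otherwise. Distinguishing the value $h$ of $v_t$ gives

$$U_{t-1}(r,f)=\min\big\{\,h\gamma_t+U_t\big((r-hq_t)^+,\,f-h\big)\ :\ h\in\mathbb Z,\ \ell_t\le h\le\min\{b_t,f\}\,\big\},$$

where an empty minimum is $+\infty$. A selection of items of weight $r$ is completed with bins at least cost $U_0(r,m)$. We therefore set $V_n(r)=U_0(r,m)$ and run (4) for $k=n,\dots,1$, with $Q'$ in place of $Q$. The problem is infeasible if $V_0(0)=+\infty$, and otherwise the minimizers give an optimal solution. The two stages evaluate at most $(Q'+1)\big(|T|(m+1)^2+2n\big)$ terms. □

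*Comparison of running times.* Let $C=\sum_t q_t|B_t|$. The two tables of [3] take time $O\big(n\min\{W,C\}+m^2|T|\,C\big)$. With $\ell_t=0$ and $b_t=|B_t|$ we have $Q'\le\min\{W,C\}$, so Theorem 2 stays within this bound. If $|B_t|\ge m$ for every type, the availability bounds are redundant and $Q\le C$. Theorem 1 then applies and saves a factor $m$ in the second term.

## 5 Conclusions

We have shown that the pricing theorem of [3] follows from one recursion on the weight still waiting for a bin. The split into two subproblems, the complementation of the bin variables and the final search over capacities are all unnecessary. We use a cardinality index only when bounds on individual bin types are added to the model. Our comparisons concern proofs and worst-case bounds, and we have not tested the recursion inside a branch-and-price code.
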